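# A Short Proof of the Lower Bound for Multi-Objective Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Multi-Objective Influence Maximization, one selects $k$ seeds to maximize the influence over one group of users, while securing a $t$-fraction of the best possible influence over a second group. Gershtein, Milo and Youngmann showed that, unless $NP\subseteq BPP$, no efficient algorithm has a bicriteria guarantee dominating $(1-\frac1e,1-\frac1e)$. We give a shorter proof, which uses one Maximum Coverage instance and one greedy exchange. It yields a stronger statement: for every fixed $t\in(0,1-\frac1e]$, unless $NP=RP$, an $(\alpha,\beta)$-approximation must satisfy $(1-\frac t5)\alpha+\frac t5\beta\le 1-\frac1e$. The bound applies to guarantees in expectation, to algorithms that are told the optimal values, and to multiple groups. Like the original proof, ours covers the Independent Cascade model and the Linear Threshold model without a cap on a node's total incoming weight.

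## 1 INTRODUCTION

*Influence Maximization* (IM) asks for $k$ users of a social network whose combined influence is as large as possible [6]. A campaign may, however, care about more than one audience. The *Multi-Objective IM* problem of Gershtein, Milo and Youngmann [3] models this with two groups. The influence over $g_1$ is the objective, and the influence over $g_2$ must reach a $t$-fraction of its own optimum. An $(\alpha,\beta)$-approximation attains an $\alpha$-fraction of the constrained optimum and a $\beta$-fraction of the required influence over $g_2$.

The main result of [3], Theorem 3.5 there, says that the pair $(1-\frac1e,1-\frac1e)$ cannot be improved in one coordinate without a loss in the other. The bound on $\alpha$ is inherited from Maximum Coverage (MC). The bound on $\beta$ is the substantial part, as the following example shows.

*Example 1.1.* Suppose that $g_1=g_2$ and $t=0.1$. The greedy algorithm attains a $(1-\frac1e)$-fraction of the optimum, and so exceeds the constraint more than sixfold. Thus a hard MC instance does not, by itself, make the constraint hard to meet.

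The proof in [3] places two MC instances side by side, one per group. It divides the budget at the least number of sets that can satisfy the constraint, and controls this division through an observation and two lemmas on how the optimum grows with the budget. It then needs both instances to be hard at once for the given algorithm. Our proof needs none of these steps. Its only external ingredient is Feige's hardness theorem for MC, on which [3] also rests. We summarize it below.

**One instance for both groups.** We embed the same MC instance in $g_1$ and in $g_2$, and enlarge $g_2$ by a factor of $1/t$. We then add $k$ *decoy* nodes that jointly cover $g_2$ and miss $g_1$. The decoys fix the optimum over $g_2$, so that the constraint asks for just about what a full cover provides.

**One exchange.** We weigh the two groups so that a decoy is worth no more than a greedily chosen set. Trading the decoys of a seed set for greedy sets then turns a good bicriteria solution into a good MC solution. This treats both coordinates at once.

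**A quantitative bound.** For fixed $t\in(0,1-\frac1e]$, and unless $NP=RP$, the exchange gives $(1-\frac t5)\alpha+\frac t5\beta\le1-\frac1e$. The propagation models are those of [3], as specified in Section 2.1.

Sections 2 and 3 give the definitions and state the bound. Section 4 presents the reduction and its extensions. We review related work in Section 5 and conclude in Section 6. Complete proofs appear in Appendix A.

## 2 PRELIMINARIES

This section fixes the propagation models and states the one result that we cite without proof.

### 2.1 Influence Maximization

A network is a directed graph with edge weights in $[0,1]$. The seeds are *covered* from the start, and coverage spreads according to one of two models.

- In the *Independent Cascade* (IC) model, each newly covered node gets one chance to cover each out-neighbor, and succeeds with probability equal to the edge weight.
- In the *Linear Threshold* (LT) model, each node draws a uniform threshold from $[0,1]$. It becomes covered once the total weight of the edges from its covered in-neighbors reaches that threshold.

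For a group $g$ of nodes, $I_g(S)$ is the expected number of members of $g$ covered by the seed set $S$. All our edges have weight 1. In both models, therefore, $I_g(S)$ is the number of members of $g$ reachable from $S$.

We use LT as it is defined and used in [3], with no cap on the total weight entering a node. The version in [6] caps this total at 1. Neither the reduction of [3] nor ours respects that cap, and we make no claim about the capped version.

### 2.2 Maximum Coverage

An MC instance consists of a universe $U$ of $n$ elements, a family $\mathcal F$ of subsets of $U$, and a number $k\le|\mathcal F|$. The goal is to choose $k$ sets with the largest union.

**Theorem 2.1 (Feige [2]).** *For every constant $\tau\in(1-\frac1e,1)$, it is NP-hard to distinguish between the following MC instances:*

- *YES: some $k$ sets cover all of $U$.*
- *NO: every $k$ sets cover at most $\tau n$ elements.*

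This is the usual gap form of [2, Theorem 5.3]; see also [9, Section 9.2]. We assume nothing about the sizes of the sets, or about budgets other than $k$.

## 3 PROBLEM FORMULATION

We first treat two groups, and return to multiple groups in Section 4.3.

### 3.1 Multi-Objective IM

An instance consists of a network, groups $g_1,g_2$, a budget $k$ and a threshold $t$. Let $O_{g_2}$ be a $k$-size seed set maximizing $I_{g_2}$. Let $O^*$ maximize $I_{g_1}$ among the $k$-size seed sets $S$ with $I_{g_2}(S)\ge t\cdot I_{g_2}(O_{g_2})$.

*Definition 3.1.* For $\alpha,\beta\in[0,1]$, the problem has an *$(\alpha,\beta)$-approximation* if, for every constant $\varepsilon>0$, some randomized polynomial-time algorithm returns a $k$-size seed set $S$ with

$$\mathbb E[I_{g_1}(S)]\ge(\alpha-\varepsilon)\, I_{g_1}(O^*),\qquad \mathbb E[I_{g_2}(S)]\ge(\beta-\varepsilon)\,t\, I_{g_2}(O_{g_2}).$$

One tuple of factors *dominates* another if it is at least as large in every coordinate and larger in at least one.

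The high-probability guarantee of [3, Definition 3.4] implies this one: take both its error margin and its failure probability to be $\varepsilon/2$. A lower bound for Definition 3.1 therefore applies to both notions.

### 3.2 Approximation lower bound

**Theorem 3.2.** *Fix $t\in(0,1-\frac1e]$ and either model of Section 2.1, and let $\lambda=t/5$. Unless $NP=RP$, every $(\alpha,\beta)$-approximation for Multi-Objective IM with threshold $t$ satisfies*

$$(1-\lambda)\,\alpha+\lambda\,\beta\;\le\;1-\tfrac1e .$$

*This holds even if the algorithm is given $I_{g_1}(O^*)$ and $I_{g_2}(O_{g_2})$.*

Since $0<\lambda<1$, any pair dominating $(1-\frac1e,1-\frac1e)$ violates the inequality. Moreover, $NP=RP$ implies $NP\subseteq BPP$. We thus obtain the theorem of [3], whose condition "$NP=BPP$" we read in the usual way, as $NP\subseteq BPP$.

**Corollary 3.3 ([3, Theorem 3.5]).** *For every fixed $t\in(0,1-\frac1e]$ and either model of Section 2.1, no pair dominating $(1-\frac1e,1-\frac1e)$ is achievable, even in expectation, unless $NP\subseteq BPP$.*

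## 4 THE REDUCTION

We describe the network, and then explain how to read an MC solution from a seed set.

### 4.1 The network

Given an MC instance $(U,\mathcal F,k)$, let $N=\lfloor n/t\rfloor\ge n$. The network has the following nodes and edges, and its budget is $k$.

- **Groups.** The group $g_1$ is $U$. The group $g_2$ consists of $N$ further nodes, among them a copy $u'$ of each $u\in U$.
- **Set nodes.** Each $F\in\mathcal F$ has a node, with edges to $u$ and $u'$ for every $u\in F$.
- **Decoys.** Partition $g_2$ arbitrarily into $k$ possibly empty blocks, each of size at most $\lceil N/k\rceil$. Each block has a decoy node, with edges to all the nodes of that block.

The $k$ decoys cover all of $g_2$, so the constraint asks for $tN$ nodes of $g_2$, where $n-1<tN\le n$. In a YES instance, the set nodes of a full cover reach $n$ nodes in each group. They thus satisfy the constraint while covering all of $g_1$. Hence, in a YES instance,

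$$I_{g_2}(O_{g_2})=N,\qquad I_{g_1}(O^*)=n. \tag{1}$$

### 4.2 From seeds to sets

The *score* of a seed set $S$ is

$$\Phi(S)=(1-\lambda)\,I_{g_1}(S)+\lambda\,I_{g_2}(S).$$

The *completion* of $S$ keeps the sets whose nodes are in $S$. Then, for each remaining seed in turn, it adds a set that covers the most elements not yet covered. The completion uses at most $k$ sets. Let $c(S)$ be the number of elements that they cover.

*Example 4.1.* Let $U=\{1,2,3,4\}$, $\mathcal F=\{\{1,2\},\{2,3\},\{3,4\}\}$, $k=2$ and $t=\frac12$. Then $N=8$ and $\lambda=0.1$. Let one block consist of the four copies, and the other of the remaining four nodes. The node of $\{1,2\}$ and the second decoy together cover 2 nodes of $g_1$ and 6 nodes of $g_2$, for a score of $2.4$. The completion trades the decoy for $\{3,4\}$ and covers 4 elements.

Intuitively, a decoy adds about $n/(5k)$ to the score. In a YES instance, a greedy set adds at least $n/(4k)$ elements for as long as a quarter of $U$ is uncovered. The trade is therefore never a loss within this range.

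**Lemma 4.2.** *In a YES instance, every $k$-size seed set $S$ satisfies $c(S)\ge\min\{\Phi(S),\frac34n\}$.*

By (1), an $(\alpha,\beta)$-approximation has an expected score of at least about $((1-\lambda)\alpha+\lambda\beta)\,n$. Since $\frac34>1-\frac1e$, Lemma 4.2 and Theorem 2.1 then yield Theorem 3.2.

### 4.3 Extensions

The following consequences all assume $NP\ne RP$ and the models of Section 2.1.

**Multiple groups.** With $m\ge2$ groups, each of $g_2,\dots,g_m$ has its own threshold $t_i$ and its own factor $\beta_i$. We recover the multi-group bound of [3] as well.

**Corollary 4.3.** *Fix $m\ge 2$ and $t_2,\dots,t_m\in(0,1-\frac1e]$. Unless $NP=RP$, every $(\alpha,\beta_2,\dots,\beta_m)$-approximation satisfies $(1-\frac{t_i}5)\alpha+\frac{t_i}5\beta_i\le1-\frac1e$ for each $i$, even if it is given the optimal values. In particular, no tuple dominating $(1-\frac1e,\dots,1-\frac1e)$ is achievable.*

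**Multi-Objective MC.** Allowing only set nodes and decoys as seeds turns our network into an instance of the Multi-Objective MC problem of [3]. Equation (1) still holds, so the same proofs give the same bounds for that problem.

**Strict constraints.** Substituting $\beta=1$ in Theorem 3.2 gives

$$\alpha\le1-\frac1{e\,(1-t/5)}.$$

The guarantee stated in [3] for the MOIM algorithm is $\alpha=1-\frac1{e(1-t)}$ with $\beta=1$. Thus a loss of order $t$ below $1-\frac1e$, as in that guarantee, is unavoidable.

## 5 RELATED WORK

The closest work is that of Gershtein, Milo and Youngmann [3]. The problem, the bicriteria formulation, and the dominance bound for two or more groups are theirs. We know of no other proof of that bound.

Our tools are standard. Representing sets by nodes with weight-1 edges to their elements is due to Kempe, Kleinberg and Tardos [6]. The averaging step in Lemma 4.2 is the one behind the classical analysis of the greedy algorithm [10]. Applying it to the elements left uncovered in a YES instance is in the spirit of the hardness arguments of Feige [2] and of Guha and Khuller [4]. Feige's construction also bounds the coverage at budgets other than $k$, a fact used by Kapralov, Post and Vondrák [5]. The greedy completion lets us do without this stronger statement. What we add is the decoy construction and the choice of score.

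Simultaneous maximization of several monotone submodular functions was studied by Krause et al. [7]. Chekuri, Vondrák and Zenklusen [1] approximate a constant number of explicit, jointly feasible targets within $1-\frac1e-\varepsilon$. Ohsaka and Matsuoka [11] give algorithms for maximizing one submodular function while approximately maximizing another. Wang et al. [13] prove inapproximability when the constraint is a minimum over groups. That constraint is not submodular, and their benchmark is the unconstrained optimum, so their result does not give the bound studied here.

For single-objective IM in the LT model with capped weights, the strongest hardness results that we know of establish APX-hardness [8, 12].

## 6 CONCLUSION AND FUTURE WORK

We have derived the lower bound of [3] from a single MC instance, by making the constraint depend on decoys that can always be traded for greedy sets. We did not optimize the constant 5 in Theorem 3.2. Natural next steps are to determine the exact trade-off between $\alpha$ and $\beta$, and to decide whether the bound extends to the LT model with capped weights.

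## REFERENCES

[1] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[2] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[3] S. Gershtein, T. Milo, and B. Youngmann. Multi-objective influence maximization. In *EDBT*, 2021. Numbering follows the full version, with appendices.

[4] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 1999.

[5] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

[6] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[7] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *JMLR*, 2008.

[8] P. Liu and B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

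[9] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). arXiv:1910.11850, 2019.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[11] N. Ohsaka and T. Matsuoka. Approximation algorithm for submodular maximization under submodular cover. In *UAI*, 2021.

[12] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: Toward closing the (1−1/e) gap. *ACM Transactions on Economics and Computation*, 2020.

[13] Y. Wang, Y. Li, F. Bonchi, and Y. Wang. Balancing utility and fairness in submodular maximization. arXiv:2211.00980, 2022.

## A DEFERRED PROOFS

### A.1 Proof of the lower bound

We prove the exchange lemma first, and then the theorem.

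**Proof of Lemma 4.2.** Let $w=\lceil n/(4k)\rceil\ge1$. Suppose that the sets kept from $S$ cover $c_0$ elements, and that $S$ has $j$ other seeds.

The set nodes of $S$ cover $c_0$ nodes in each group, and so score exactly $c_0$. A seed in $g_1\cup g_2$ covers only itself, and adds at most $1\le w$. A decoy adds at most

$$\lambda\Big\lceil\frac Nk\Big\rceil\le\frac t5\Big(\frac n{tk}+1\Big)\le\frac n{5k}+\frac15\le\frac{4w}5+\frac w5=w .$$

Hence $\Phi(S)\le c_0+jw$.

If $c(S)\ge\frac34n$, we are done. Otherwise, more than $n/4$ elements are uncovered before each of the $j$ greedy steps. Some $k$ sets cover all of these elements, so one set covers more than $n/(4k)$ of them, and hence at least $w$. Therefore $c(S)\ge c_0+jw\ge\Phi(S)$. □

**Proof of Theorem 3.2.** Suppose that an $(\alpha,\beta)$-approximation exists with $\sigma=(1-\lambda)\alpha+\lambda\beta>1-\frac1e$. Choose a rational $\tau$ with $1-\frac1e<\tau<\min\{\sigma,\frac34\}$, and let $\varepsilon=(\sigma-\tau)/3$. We decide the gap problem of Theorem 2.1 for this $\tau$. We may assume $n\ge1/\varepsilon$, as smaller instances can be solved by exhaustive search.

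Build the network of Section 4.1.¹ Run the algorithm on it with error $\varepsilon$, for at most its polynomial time bound, supplying $n$ and $N$ as the optimal values. Accept if it returns a $k$-size seed set $S$ with $c(S)>\tau n$.

A NO instance is never accepted, because the completion uses at most $k$ sets.

In a YES instance the supplied values are correct, by (1). Using $|tN-n|<1$, we get

$$\mathbb E[\Phi(S)]\ge(1-\lambda)(\alpha-\varepsilon)\,n+\lambda(\beta-\varepsilon)\,tN\ge(\sigma-\varepsilon)\,n-1\ge(\tau+\varepsilon)\,n .$$

Also, $\Phi(S)\le n+\lambda N\le2n$ always holds, so $\mathbb E[\Phi(S)]\le\tau n+2n\Pr[\Phi(S)>\tau n]$. Thus $\Phi(S)>\tau n$ with probability at least $\varepsilon/2$. In that event, Lemma 4.2 and $\tau<\frac34$ give $c(S)>\tau n$, and we accept.

Repeating the test $\lceil2/\varepsilon\rceil$ times raises the acceptance probability above $\frac12$. Hence $NP=RP$. □

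¹ If $t$ is a real number for which $\lfloor n/t\rfloor$ is not efficiently computable, run the test for every integer $N$ between $n$ and $\lceil1/t\rceil n$. No choice of $N$ makes it accept a NO instance.

### A.2 Proof for multiple groups

**Proof of Corollary 4.3.** Fix $i$. Build the network of Section 4.1 with $t=t_i$ and with $g_i$ in the role of $g_2$. Let every other constrained group equal $g_1$, which is allowed since groups may overlap. In a YES instance, each of these other groups has optimum $n$, and a full cover satisfies its constraint. Hence (1) is unchanged, and the proof of Theorem 3.2 gives the inequality for $i$.

A tuple dominating $(1-\frac1e,\dots,1-\frac1e)$ has some $i$ for which $(\alpha,\beta_i)$ dominates $(1-\frac1e,1-\frac1e)$. It therefore violates the inequality for that $i$. □
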